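# Minimax Gaussian Process Bandit Optimization with Corrupted Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a function of bounded Matérn RKHS norm from noisy bandit feedback, when an adversary can secretly move the queried points by a total distance $C$. This is a special case of the reward corruptions of Bogunovic, Krause and Scarlett, and we determine how far their regret bound can be improved for it. We prove upper and lower bounds that match up to logarithmic factors for every smoothness $\nu>1$, dimension and budget. Once corruption dominates, the optimal regret is polynomially below the lower bound for general corruptions, yet it is not additive in $C$. The gain comes from testing the variance of repeated samples, and it disappears if the noise is only known to be sub-Gaussian. We also find the optimal trade-off between corrupted and non-corrupted regret.

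## 1 Introduction

An experiment is not always run at the requested setting: an actuator can be tampered with, or a dose altered. The optimizer then receives an honest measurement of the wrong point.

Bogunovic, Krause and Scarlett [1] introduced Gaussian process (GP) bandits with adversarially corrupted rewards, and asked for the correct joint dependence of the regret on the budget $C$ and horizon $T$. They classify robustness models by whether inputs or outputs are perturbed, whether all samples or only a final point are affected, and whether the perturbation is random or adversarial. None of the work they list treats adversarial perturbation of all inputs. Their own bounds cover that case, because moving a query changes a Lipschitz function by a proportional amount. This reduction could be very wasteful, however, since a smooth function is flat near an interior maximum.

We determine how wasteful it is. For the Matérn-$\nu$ kernel on $[0,1]^d$, put $s=\nu+d/2$ and

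$$\eta=\frac{s-1}{3s-1},\qquad \kappa_0=\min\{\nu-1,1\},\qquad \kappa_1=\frac{d(s-1)}{2s-1},\qquad \kappa=\min\{\kappa_0,\kappa_1\}.$$

We show that the minimax regret is $\tilde\Theta(Tw_*^\nu)$, where

$$w_*=\max\Big\{T^{-\frac1{2\nu+d}},\ \Big(\frac{C^{1-\eta}}T\Big)^{\frac1{d+\nu+\eta\nu}},\ \Big(\frac CT\Big)^{\frac1{d+\nu-\kappa}}\Big\}.\tag{1}$$

Setting $\eta=\kappa=0$ would give the known lower bound for reward corruptions.

**Related work on GP optimization.** Without corruption, the optimal regret is $\tilde\Theta(T^{\frac{\nu+d}{2\nu+d}})$; see [2, 3]. The corruption term of [1] is $\tilde O(CT^{\frac{\nu+d}{2\nu+d}})$, and phased elimination gives $\tilde O(CT^{\frac{3d}{4\nu+2d}})$ [4]. The closest lower bound is that of Cai and Scarlett [3], who prove $\Omega(C^{\frac\nu{\nu+d}}T^{\frac d{\nu+d}})$ for deterministic players. Their adversary subtracts a small bump from the rewards, at a cost that a displacing adversary cannot match. Random input noise [5] and perturbation of the final recommendation [6] lead to different objectives.

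**Related work on corrupted bandits.** Budgeted reward corruption has been studied for finite [7], linear [8] and Lipschitz [9] bandits. Liu and Lai [10] study manipulated actions with finitely many arms, where distance plays no role. We know of no earlier minimax rates under a displacement budget.

We borrow elimination with repeated plays from [4, 8], local polynomial models from work such as [11], and the hidden-bump framework from [2, 3]. Three further ingredients are needed:

- The cost of an attack depends on the unknown shape of $f$. We estimate this cost from earlier active sets, and bound it using the adaptive partitions of Birman and Solomyak [12].
- Cheap attacks raise the variance of the observations, so the player can test for them. The usefulness of noise added after a corruption is familiar from mean-shift contamination [13].
- The adversary can blunt that test by creating rare outliers everywhere. We use moment matching [14] to build this attack. That outliers obscure a null variance is known in multiple testing [15].

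**Outline.** Section 2 states the problem. We then treat a known budget (Section 3), a budget that is either known or zero (Section 4), and an unknown noise distribution (Section 5). Proofs are in the supplementary material.

## 2 Problem Statement

Let $D=[0,1]^d$, with distances measured in the maximum norm $\|\cdot\|$. Another norm would only change $C$ by a constant factor. Let $\mathcal F$ be the ball of radius $B$ in the RKHS of the Matérn kernel with smoothness $\nu>1$. For an unknown $f\in\mathcal F$, round $t=1,\dots,T$ proceeds as follows:

- The player selects $x_t\in D$, possibly at random.
- The adversary, knowing $f$, the past and $x_t$, selects $\tilde x_t\in D$, possibly at random.
- The player observes only $\tilde y_t=f(\tilde x_t)+z_t$, where $z_t\sim\mathcal N(0,\sigma^2)$ is fresh noise and $\sigma>0$ is known.

The adversary must satisfy $\sum_t\|\tilde x_t-x_t\|\le C$, where $0\le C\le T$. With $g=\max_Df-f$, the regret is $R_T=\sum_tg(x_t)$. For a given player, $\mathcal R(C)$ is the supremum of $\mathbb ER_T$ over $f\in\mathcal F$ and all such adversaries.

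Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\nu,B,\sigma$ and the length-scale. The notation $\tilde O,\tilde\Theta$ also hides logarithms. We do not consider computation.

In [1], the adversary sees only the distribution of $x_t$. This makes no difference for deterministic players. Appendix K shows that our known-budget lower bound persists in that protocol, up to logarithms, for players who randomize among polylogarithmically many points per round. All three algorithms of [1] are of this kind.

### 2.1 Standard properties of the function class

The RKHS consists of the restrictions to $D$ of functions in the Sobolev space $H^s(\mathbb R^d)$, with an equivalent norm [16, Ch. 10]. Put $m=\lceil s\rceil-1$.

**Lemma 1.** There is a constant $L\ge1$ such that every $f\in\mathcal F$ has these properties.

1. It is $L$-Lipschitz.
2. If $x\pm v\in D$ and $\|v\|\le w\le1$, then $|f(x+v)-2f(x)+f(x-v)|\le Lw^{1+\kappa_0}\ln(e/w)$.
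3. On each axis-parallel cube $Q\subseteq D$ of side $w$, it is uniformly within $Lw^\nu\sqrt{J(Q)}$ of a polynomial of degree at most $m$. Here $J\ge0$, and $\sum_iJ(Q_i)\le1$ for cubes with disjoint interiors.

By part 1, our adversary corrupts the rewards by at most $LC$ in total. For the same reason, charging regret at $\tilde x_t$ would change $R_T$ by at most $LC$.

The cost of optimizing to accuracy $w^\nu$ will turn out to be

$$G(w)=w^{-d}\big(w^{-\nu}+C^{1-\eta}w^{-\eta\nu}+Cw^{\kappa}\big),\qquad 0<w\le1.$$

By (1), $Tw_*^\nu\le G(w_*)\le3Tw_*^\nu$. We write $G_0$ for the same expression with $\kappa_0$ in place of $\kappa$. Both functions are non-increasing, and $G_0\le G$.

## 3 Known Corruption Setting

To lower the mean at a point by $\varepsilon$, the adversary can move a fraction $\varepsilon/a$ of its queries to where $f$ is lower by $a$. Near a flat maximum, larger $a$ is cheaper, but the attack adds variance of order $a\varepsilon$. Our algorithm detects drops above a threshold $a$ through their variance, and takes enough samples to make smaller drops unaffordable.

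Fix $\delta\in(0,1)$ and put $\Lambda=\ln(6T^2/\delta)$ and $p=\binom{m+d}d$. Phase $h$ uses $w_h=2^{-h}$, $\varepsilon_h=Lw_h^\nu$, $\Delta_h=60p\,\varepsilon_h$, and the threshold

$$a_h=\max\big\{6\varepsilon_h,\ (1+Cw_h^\nu)^{-\frac s{3s-1}},\ w_h^{d-\kappa_1}\big\}.\tag{2}$$

The algorithm keeps nested active sets $D=M_0\supseteq M_1\supseteq\cdots$. From them it computes a *sensitivity* and a block length,

$$S_h(x)=c_1\Big(hw_h^{\kappa_0}+\mathbf 1\{\operatorname{dist}(x,\partial D)<w_h\}+\sum_{i=1}^{h-1}\frac{\min\{a_h,\Delta_i\}}{\max\{w_h,\operatorname{dist}(x,D\setminus M_i)\}}\Big),\tag{3}$$

$$n_h(x)=\Big\lceil\frac{c_2\Lambda}{(a_h\varepsilon_h)^2}+\frac{CS_h(x)}{\varepsilon_h}\Big\rceil.\tag{4}$$

Here $c_1,c_2$ are sufficiently large constants, and the distance to the empty set is infinite.

> **Algorithm 1 (Elimination with a variance test).** For $h=1,2,\dots$, until $T$ queries have been made:
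>
> 1. Partition $D$ into cubic cells of side $w_h$. For each cell $Q$ with $A=Q\cap M_{h-1}\ne\emptyset$, choose at most $p$ *nodes* $x^{(i)}\in A$ and functions $\lambda_i:A\to[-2,2]$. They must satisfy $P=\sum_iP(x^{(i)})\lambda_i$ on $A$ for all polynomials $P$ of degree at most $m$.
> 2. Query each node $x$ for a block of $n=n_h(x)$ rounds. Compute the mean $\bar y$ and $\hat V=\frac1n\sum_t(\tilde y_t-\bar y)^2-\sigma^2$. Accept the block if $\hat V\le2a_h\varepsilon_h$. Otherwise reject it and repeat.
> 3. On each $A$, set $\hat f=\sum_i\bar y_i\lambda_i$, using the accepted means.
> 4. Set $M_h=\{x\in M_{h-1}:\hat f(x)\ge\sup_{M_{h-1}}\hat f-2\Delta_h\}$.

Step 1 is the barycentric spanner construction [17]. Take a basis of the polynomials restricted to $A$, choose points whose evaluation determinant is at least half the supremum in absolute value, and apply Cramer's rule.

### 3.1 Analysis

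We will show inductively that

$$\{g\le\Delta_i\}\subseteq M_i\subseteq\{g\le3\Delta_i\}.\tag{5}$$

Thus (3) measures how close $x$ is to a drop of each size. The next lemma shows that few near-optimal points can be very close to one.

**Lemma 2.** For $\theta,r>0$, let $Z_{\theta,r}$ be the set of $x\in D$ within distance $r$ of both a point with $g\le\theta/2$ and a point with $g>\theta$. Then $\operatorname{vol}(Z_{\theta,r})\lesssim r(1+\theta^{-1/s})$.

The following two lemmas hold for any thresholds $a_h\in[6\varepsilon_h,6L]$.

**Lemma 3.** Suppose that (5) holds for all $i<h$. Then, for $x\in M_{h-1}$ and $x'\in D$,

$$\min\{|f(x')-f(x)|,a_h\}\le2\varepsilon_h+S_h(x)\|x'-x\|.\tag{6}$$

Moreover, the sum of $S_h$ over the nodes of phase $h$ is $\lesssim h^2w_h^{-d}(w_h^{\kappa_0}+a_h^{1-1/s})$.

**Lemma 4.** With probability at least $1-\delta$, the following holds for every completed block. Let $h$ be its phase, $x$ its node, $n$ its length and $C'$ its total displacement.

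1. If the block is accepted and (6) holds, then $|\bar y-f(x)|\le13\varepsilon_h$.
2. If the block is rejected, then $n<L^2C'/(a_h\varepsilon_h)$.

Together, these lemmas bound the regret of phase $h$ by $\tilde O(G(w_h))$.

**Theorem 5.** For every $f\in\mathcal F$ and every adversary with budget $C$, Algorithm 1 has $R_T\lesssim\Lambda^2\,Tw_*^\nu$ with probability at least $1-\delta$.

### 3.2 Lower bound

A *hiding scheme* with parameters $(K,n,\Delta)$, where $n>0$ is real, has three parts:

- disjoint sets $U_1,\dots,U_K\subseteq D$ and functions $f_1,\dots,f_K\in\mathcal F$;
- a reference observation law $P_0(\cdot|x)$;
- for each $j$, a randomized rule $x\mapsto\tilde x$, which under $f_j$ gives an observation law $P_j(\cdot|x)$.

We require the following for each $j$.

- **(H1)** Every point outside $U_j$ is suboptimal for $f_j$ by at least $\Delta$.
- **(H2)** Outside $U_j$, we have $P_j=P_0$ and $\mathbb E\|\tilde x-x\|\le C/(16T)$.
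- **(H3)** On $U_j$, we have $\mathbb E\|\tilde x-x\|\le C/(16n)$. In addition, either $\mathrm{KL}(P_j\|P_0)\le1/(32n)$ throughout $U_j$, or $\mathrm{TV}(P_j,P_0)\le1/(8n)$ throughout $U_j$.

**Lemma 6.** Let $N$ be the player's expected number of queries in $\bigcup_jU_j$ under $P_0$. If $N\le K\min\{n/8,T/16\}$, then $\mathcal R(C)\ge T\Delta/4$.

The simplest scheme hides a bump in the noise alone. Three others move queries off the bump, down a slope at the boundary of $D$, or occasionally into a shallow valley. These produce the exponents $\nu-1$, $1$ and $\eta$, respectively.

**Lemma 7.** For each $w\in(0,1]$, there is a hiding scheme with $\Delta\asymp w^\nu$ and $Kn\Delta\gtrsim G_0(w)$. Its reference is the non-corrupted law of some $f_0\in\mathcal F$ for which all of $\bigcup_jU_j$ is suboptimal by at least $\Delta$.

The exponent $\kappa_1$ requires a corrupted reference. The adversary creates rare outliers in every candidate region. In the optimal region, it adjusts their distribution to conceal the variance caused by the valley.

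**Lemma 8.** If $C>0$, there is a hiding scheme with $K\ge16$, $Kn=8T$ and $\Delta\gtrsim(C/T)^{\frac\nu{d+\nu-\kappa_1}}/\ln^5(eT)$.

These schemes account for every term of (1).

**Theorem 9.** Every player, even one who knows $C$, has $\mathcal R(C)\gtrsim Tw_*^\nu/\ln^5(eT)$. The logarithm can be omitted if $\kappa=\kappa_0$, and in particular if $d\ge3$.

Let $C=T^\alpha$. Corruption is free for $\alpha\le\frac\nu{2\nu+d}$. For $\frac\nu{2\nu+d}<\alpha<1$, the minimax regret is polynomially larger than $T^{\frac{\nu+d}{2\nu+d}}+C$, and polynomially smaller than the reward-corruption lower bound of [3]. For example, with $d=1$ and $\nu=5/2$, the rates up to logarithms are as follows.

| Budget | Minimax regret, corrupted inputs | Lower bound, corrupted rewards [3] |
|---|---|---|
| $C\le T^{5/12}$ | $T^{7/12}$ | $T^{7/12}$ |
| $T^{5/12}\le C\le T^{41/72}$ | $C^{5/11}T^{13/33}$ | $C^{5/7}T^{2/7}$ |
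| $T^{41/72}\le C\le T^{1-\Omega(1)}$ | $C^{25/31}T^{6/31}$ | $C^{5/7}T^{2/7}$ |

Matérn-$\nu$ and Hölder-$\nu$ balls have the same non-corrupted exponent, but input corruption separates them. A Hölder ball permits deeper valleys, and the construction for Lemma 7 then works with $\nu$ in place of $s$, which lowers $\eta$. For $\alpha$ slightly above $\frac\nu{2\nu+d}$, the resulting lower bound exceeds Theorem 5 polynomially.

## 4 Known-or-Zero Corruption Setting

Following [1], we now ask for one algorithm that performs well both with budget $C$ and without corruption. Their idea of switching algorithms upon detecting corruption applies here, with the variance test as the detector.

> **Algorithm 2 (parameter $w\in[w_*,1]$).** Run Algorithm 1 with the third entry of (2) omitted. In phases with $w_h<w$, also replace $C$ by $0$ in (2) and (4). At the first rejected block, restart with the unmodified Algorithm 1.

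The converse below compares a non-corrupted instance with a disguised one, as in the impossibility arguments of [8, 9].

**Theorem 10.** Let $w\in[w_*,1]$.

1. Algorithm 2 with $\delta=1/(2T)$ has $\mathcal R(0)=\tilde O\big(T^{\frac{\nu+d}{2\nu+d}}+G_0(w)\big)$ and $\mathcal R(C)=\tilde O(Tw^\nu)$.
2. Every player has $\mathcal R(0)\gtrsim G_0(w)$ or $\mathcal R(C)\gtrsim Tw^\nu$.

Together with Theorem 9, this gives the optimal trade-off up to logarithms. In the example above, suppose that we insist on $\mathcal R(0)=\tilde O(T^{7/12})$. The best corrupted regret is then $\tilde\Theta(C^{15/13}T^{4/39})$ for $T^{5/12}\le C\le T^{7/12}$. For polynomially larger budgets, it jumps from $T^{121/156}$ to order $T$.

## 5 Unknown Noise Distribution Setting

The confidence bounds of [1] use only that the noise is conditionally sub-Gaussian, whereas our test uses its variance. Some extra information of this kind is necessary.

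**Theorem 11.** Suppose that the player knows only that $z_t$ is zero-mean and $\sigma$-sub-Gaussian given the past and $\tilde x_t$. With the worst case also taken over such noise, the minimax regret under input corruption is

$$\tilde\Theta\big(T^{\frac{\nu+d}{2\nu+d}}+C^{\frac\nu{\nu+d}}T^{\frac d{\nu+d}}\big).$$

Thus no analysis resting on sub-Gaussianity alone can pass the barrier of [3], even when the adversary can only move queries.

## 6 Conclusion

We have determined the joint dependence on $C$ and $T$ for Matérn bandits with corrupted inputs, in both the known and known-or-zero settings. It improves polynomially on what is possible for general corruptions, provided that the player uses the noise variance.

Our results leave open the logarithmic factors and the trade-off for a completely unknown budget. They also do not cover unrestricted randomization against an adversary that cannot see the query.

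# Supplementary Material

## A Proof of Lemma 1 (Properties of the Function Class)

Extend $f$ to $\mathbb R^d$ with $\|f\|_{H^s}\lesssim1$. Parts 1 and 2 follow from Fourier inversion and Cauchy–Schwarz, because

$$\int\frac{|\omega|^2\,d\omega}{(1+|\omega|^2)^s}<\infty,\qquad\int\frac{\min\{1,w^4|\omega|^4\}\,d\omega}{(1+|\omega|^2)^s}\lesssim w^{2\min\{\nu,2\}}\ln\frac ew.$$

For part 3, we use the Bramble–Hilbert lemma for integer and fractional orders [18]. On the unit cube, it states that $\inf_{\deg P\le m}\|f-P\|_{H^s}\lesssim|f|_{H^s}$, where $|\cdot|_{H^s}$ is the top-order Sobolev–Slobodeckij seminorm. Sobolev embedding and rescaling give $\inf_P\sup_Q|f-P|\lesssim w^{\nu}|f|_{H^s(Q)}$.

The squared seminorm integrates a fixed nonnegative function over $Q$ or $Q\times Q$, so it is superadditive. We take $J(Q)$ to be a constant multiple of it. ∎

## B Proof of Lemma 2 (Volume Near a Drop)

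**Zeros of a polynomial.** Let $P\not\equiv0$ have degree at most $m$. We claim that the points of a cube of side $\ell$ within distance $r$ of a zero of $P$ have volume $\lesssim r\ell^{d-1}$. Bounds of this kind are known [19], and we include a short proof.

Call $x$ *exceptional* if, for some derivative $F=\partial^\alpha P\not\equiv0$ (including $P$ itself), either $F(x)=0$ or $|\partial_jF(x)|>|F(x)|/(2dr)$ for some $j$.

At any other $x$, we have $P(x)\neq0$ and $|\partial^\alpha P(x)|\le|P(x)|(2dr)^{-|\alpha|}$ for all $\alpha$. Taylor's formula gives $|P(x')-P(x)|\le(\sqrt e-1)|P(x)|$ whenever $\|x'-x\|\le r$. Hence no zero is within distance $r$.

It remains to measure the exceptional set. Zero sets of nonzero polynomials are null. On a line parallel to axis $j$ on which $F\not\equiv0$, we have $F'(t)/F(t)=\sum_i1/(t-t_i)$, summed over at most $m$ complex roots. So $|F'/F|>1/(2dr)$ only within distance $2dmr$ of a root, which is a set of length at most $4dm^2r$. Fubini's theorem and a sum over $\alpha$ and $j$ prove the claim.

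**Adaptive partition.** As in [12], start from $D$ and split a dyadic cube $Q$ of side $w$ whenever $Lw^\nu\sqrt{J(Q)}>\theta/8$. At most $\min\{w^{-d},64L^2w^{2\nu}/\theta^2\}$ cubes of side $w$ are split. Summing over dyadic $w$, the process ends with $N\lesssim1+\theta^{-d/s}$ cubes $Q_i$, of sides $\ell_i$. On each, $g$ is within $\theta/8$ of a polynomial $P_i$.

Let $x\in Z_{\theta,r}\cap Q_i$. Either $x$ is within $r$ of $\partial Q_i$, or both points in the definition of $Z_{\theta,r}$ lie in $Q_i$. In the second case, $P_i-3\theta/4$ changes sign within distance $r$ of $x$. The claim and Hölder's inequality, with $\sum_i\ell_i^d=1$, give

$$\operatorname{vol}(Z_{\theta,r})\lesssim r\sum_i\ell_i^{d-1}\le rN^{1/d}\lesssim r(1+\theta^{-1/s}).\qquad∎$$

## C Proof of Lemma 3 (Validity and Size of the Sensitivities)

We drop the subscript $h$ and put $\xi=\|x'-x\|$. By (5), $g(x)\le3\Delta_{h-1}\lesssim w^\nu$.

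**Short moves ($\xi\le w$).** Choose a cube $Q\subseteq D$ of side $w$ containing $x$ and $x'$, and let $H=\sup_Qg$. The Lipschitz property gives $H\lesssim w$.

If $\operatorname{dist}(x,\partial D)\ge w$, we can do better. For $x+v\in Q$, we have $x-v\in D$, and so $g(x-v)\ge0$. Lemma 1(2) then gives $H\le2g(x)+Lw^{1+\kappa_0}\ln(e/w)\lesssim hw^{1+\kappa_0}$.

Let $P$ approximate $g$ within $\varepsilon$ on $Q$. By Markov's polynomial inequality, its partial derivatives on $Q$ are at most $2m^2(H+\varepsilon)/w$ in absolute value. Hence

$$|f(x')-f(x)|\le2\varepsilon+2dm^2(H+\varepsilon)\xi/w.$$

For large $c_1$, the first two terms of (3) cover this bound.

**Long moves ($\xi>w$).** Let $i\le h-1$ be the largest index with $x'\in M_i$. Both points lie in $M_i$, so $|f(x')-f(x)|\le3\Delta_i$. If $i=h-1$, this is $\lesssim w^{\kappa_0}\xi$.

Otherwise $x'\notin M_{i+1}$. The summand of (3) with index $i+1$ then has denominator at most $\xi$, and numerator at least $\min\{a,|f(x')-f(x)|\}/(3\cdot2^\nu)$. This proves (6).

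**Summing over nodes.** There are at most $pw^{-d}$ nodes, of which $O(w^{1-d})$ activate the indicator. The first two terms of (3) therefore contribute $\lesssim hw^{\kappa_0-d}$. Each index $i$ with $\Delta_i<6\Delta_{h-1}$ contributes $\lesssim w^{\nu-1-d}\le w^{\kappa_0-d}$.

Fix any other $i$, and let $\rho(x)$ be the denominator of its summand. Every node has $g(x)\le\Delta_i/2$. If $\rho(x)\le r$, then $r\ge w$, and some point outside $M_i$ lies within $2r$ of $x$. That point has $g>\Delta_i$, so the whole cell of $x$ lies in $Z_{\Delta_i,3r}$.

By Lemma 2 and $\Delta_i\lesssim1$, there are $\lesssim w^{-d}r\Delta_i^{-1/s}$ such nodes. Grouping them by dyadic $r\in[w,1]$ gives $\sum_x1/\rho(x)\lesssim hw^{-d}\Delta_i^{-1/s}$. Finally, $\min\{a,\Delta_i\}\Delta_i^{-1/s}\le a^{1-1/s}$, and there are fewer than $h$ indices. ∎

## D Proof of Lemma 4 (The Variance Test)

Let $e_t=f(\tilde x_t)-f(x_t)$. It is determined before $z_t$ is drawn, and $|e_t|\le L\|\tilde x_t-x_t\|\le L$.

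Consider a fixed time interval of length $n\ge\Lambda$. By sub-Gaussian martingale and chi-squared tail bounds, the averages of $z_t$, $e_tz_t$ and $z_t^2-\sigma^2$ over it are $O(\sqrt{\Lambda/n})$ in absolute value. Each bound fails with probability at most $2e^{-\Lambda}$. A union bound makes them hold for all such intervals with probability at least $1-\delta$.

Use bars for averages over a block, and put $V=\overline{(e-\bar e)^2}$. Then

$$\hat V-V=2\overline{ez}+(\overline{z^2}-\sigma^2)-2\bar e\bar z-\bar z^2.$$

For large $c_2$, (4) ensures that $n\ge\Lambda$, $|\hat V-V|\le a\varepsilon$ and $|\bar z|\le\varepsilon$.

**Accepted blocks.** Here $V\le3a\varepsilon$. By (6) and (4), the average of $\min\{|e_t|,a\}$ is at most $3\varepsilon$. The set $I=\{t:|e_t|>a\}$ therefore makes up a fraction $\pi\le3\varepsilon/a\le1/2$ of the block.

Writing $e_t=\bar e+(e_t-\bar e)$ on $I$ and using Cauchy–Schwarz,

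$$|\bar e|\le3\varepsilon+\pi|\bar e|+\sqrt{\pi V}\le6\varepsilon+\tfrac12|\bar e|.$$

Thus $|\bar y-f(x)|\le|\bar e|+|\bar z|\le13\varepsilon$.

**Rejected blocks.** Here $V>a\varepsilon$, so $na\varepsilon<\sum_te_t^2\le L^2C'$. ∎

## E Proof of Theorem 5 (Upper Bound with Known Corruption)

We work on the event of Lemma 4. Property (5) holds for $i=0$ because $g\le L$. Suppose that it holds for all $i<h$ and that phase $h$ is completed. By Lemmas 3 and 4, each node value is estimated within $13\varepsilon_h$. Comparing with the polynomial of Lemma 1(3) on each cell gives

$$|\hat f-f|\le2p\cdot14\varepsilon_h+\varepsilon_h\le\Delta_h/2\quad\text{on }M_{h-1}.$$

Since $M_{h-1}$ contains a maximizer, $\sup_{M_{h-1}}\hat f$ is within $\Delta_h/2$ of $\max f$. Step 4 then gives (5) for $i=h$.

Each query of phase $h$ has regret $\lesssim\varepsilon_h$. Each node has at most one block that is not rejected, counting a block cut off by the horizon. By Lemma 3, these blocks incur regret

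$$\lesssim(\Lambda+h^2)\,w_h^{-d}\big(a_h^{-2}w_h^{-\nu}+Cw_h^{\kappa_0}+Ca_h^{1-1/s}\big).\tag{7}$$

By Lemma 4, the rejected blocks add $O(C/a_h)$. Dropping subscripts and using $\nu(1-1/s)\ge\nu-1$, the choice (2) gives

$$a^{-2}w^{-\nu}\le w^{-\nu}(1+Cw^\nu)^{1-\eta}\le w^{-\nu}+C^{1-\eta}w^{-\eta\nu},$$

$$Ca^{1-1/s}\lesssim Cw^{\nu-1}+C^{1-\eta}w^{-\eta\nu}+Cw^{\kappa_1},\qquad C/a\le Cw^{\kappa_1-d}.\tag{8}$$

So phase $h$ has regret $\lesssim(\Lambda+h^2)G(w_h)$.

Phases with $w_h\ge w_*$ have $h\lesssim\Lambda$. Since $\kappa<d$, their bounds sum geometrically to $O(\Lambda^2G(w_*))=O(\Lambda^2Tw_*^\nu)$. All later queries lie in a set $M_h$ with $w_h<2w_*$, and each costs $O(w_*^\nu)$. ∎

## F Proof of Lemma 6 (Hiding One Region)

Put $n'=\min\{n,T/2\}$, and let $N_j$ count the queries in $U_j$. Under $P_0$, some $j$ has $\mathbb EN_j\le n'/8$, and hence $\mathbb P(N_j>n')\le1/8$.

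Consider a hybrid experiment that answers the first $\lfloor n'\rfloor$ queries in $U_j$ from $P_j$, and all other queries from $P_0$. By (H3), its transcript is within total variation $1/8$ of that under $P_0$. In the KL case this follows from the chain rule and Pinsker's inequality, and in the TV case from coupling. So in the hybrid, $N_j\le n'$ with probability at least $3/4$.

Under $f_j$, let the adversary apply its rule independently in each round, and stop when query number $\lfloor n'\rfloor+1$ in $U_j$ is made. Up to that query, the interaction has the law of the hybrid.

The expected total displacement is at most $C/8$, so the total exceeds $C$ with probability at most $1/8$. Making the adversary also stop before it would exceed $C$ gives an admissible adversary. Against it, $N_j\le T/2$ with probability at least $5/8$. By (H1), $\mathbb ER_T\ge5T\Delta/16$. ∎

## G Proof of Lemma 7 (Schemes with a Non-Corrupted Reference)

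Fix a smooth $\varphi:\mathbb R^d\to[0,1]$, compactly supported in $(-\frac12,\frac12)^d$, with $\varphi(0)=1$. Let $\varphi_Q$ be its rescaling to a cube $Q$. A sum of $N$ such bumps on disjoint cubes of side $\ell\le1$ has $H^s$ norm $\lesssim(N\ell^d)^{1/2}\ell^{-s}$. This is immediate for integer orders, and follows for order $s$ by interpolation.

For dyadic $\ell\le r\le1/32$ and a small constant $b\le1/2$, put $\Delta=b\ell^\nu$ and $a=br^s$.

Tile $[0,\frac12]^d$ with cubes of side $2r$. In each, designate one dyadic subcube of side $r$ as a *valley* and another as a *plateau*. Tile the plateaus with cubes of side $\ell$, whose interiors are $U_0,U_1,\dots,U_K$. Then $K+1=(4\ell)^{-d}$. Define

$$f_0=\Delta\varphi_{U_0}-a\sum_{\text{valleys }V}\varphi_V-b\,\varphi_{[1/2,1]^d},\qquad f_j=f_0+2\Delta\varphi_{U_j}\quad(j\ge1).\tag{9}$$

For small $b$, all these functions lie in $\mathcal F$. We have $\max f_0=\Delta$, $\max f_j=2\Delta$, and $f_0=0$ on the closure of each $U_j$ with $j\ge1$. This gives (H1) and the stated property of $f_0$.

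The rules below move no point outside $U_j$, so (H2) holds. In each case we choose $n$ to satisfy (H3). Schemes 1 and 2 use $r=1/32$, and only Scheme 1 is needed when $C=0$.

**Scheme 1 (no displacement).** The KL divergence is at most $2\Delta^2/\sigma^2$. We can take $n\asymp\Delta^{-2}$, so $Kn\Delta\asymp\ell^{-d-\nu}$.

**Scheme 2 (off the bump).** Move $x\in U_j$ to $\partial U_j$. This reproduces the reference law at cost at most $\ell$. With $n=C/(16\ell)$, we get $Kn\Delta\asymp C\ell^{\nu-1-d}$.

**Scheme 3 (down a slope).** This scheme uses different functions, and here $x_1$ denotes the first coordinate. Take $K=\ell^{1-d}$ disjoint open cubes $Q_j$ of side $\ell$ centered on the face $x_1=0$, and one more, $Q_0$, centered on the opposite face. Put

$$U_j=Q_j\cap D,\qquad f_0=-bx_1(1-x_1)+\Delta\varphi_{Q_0},\qquad f_j=f_0+2\Delta\varphi_{Q_j}.$$

These functions lie in $\mathcal F$ for small $b$. Again $\max f_0=\Delta$ and $\max f_j=2\Delta$, and now $f_0\le0$ on $U_j$.

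For $x\in U_j$, increasing $x_1$ by $4\ell^\nu$ keeps it below $1/4$, where the slope of $f_0$ is at most $-b/2$. Along this segment, $f_j$ goes from at least $f_0(x)$ to at most $f_0(x)$. Move $x$ to a point of the segment at which $f_j$ equals $f_0(x)$. With $n=C/(64\ell^\nu)$, we get $Kn\Delta\asymp C\ell^{1-d}$.

**Scheme 4 (into a valley).** Return to (9). For $x\in U_j$, let $u=f_j(x)\in[0,2\Delta]$. With probability $u/(u+a)$, move $x$ to the center of the valley in its own cube of side $2r$. Otherwise leave it in place. The value $W=f_j(\tilde x)\in\{u,-a\}$ satisfies

$$\mathbb EW=0,\qquad\mathbb EW^2=ua\le2a\Delta,\qquad\mathbb E\|\tilde x-x\|\le4r\Delta/a.\tag{10}$$

Let $W'$ be an independent copy of $W$. Since $|WW'|\le1$ and $\mathbb EWW'=0$,

$$\mathrm{KL}(P_j\|P_0)\le\chi^2(P_j\|P_0)=\mathbb Ee^{WW'/\sigma^2}-1\lesssim(a\Delta)^2.$$

We can therefore take $n\asymp\min\{(a\Delta)^{-2},Ca/(r\Delta)\}$, which gives

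$$Kn\Delta\asymp\ell^{-d}\min\{r^{-2s}\ell^{-\nu},\ Cr^{s-1}\}.$$

**Choice of scales.** Let $\ell$ be the dyadic number in $(w/64,w/32]$. Schemes 1–3 attain the first and third terms of $G_0(w)$.

For the second term, put $r_0=(Cw^\nu)^{-1/(3s-1)}$, so that

$$r_0^{-2s}w^{-\nu}=Cr_0^{s-1}=C^{1-\eta}w^{-\eta\nu}.$$

If $r_0>1$, this quantity is at most $w^{-\nu}$. If $r_0<w$, it is at most $Cw^{\nu-1}$. In either case it is already covered. Otherwise, Scheme 4 attains it with the dyadic $r\in(r_0/64,r_0/32]$, which satisfies $r\ge\ell$. The best of the four schemes proves the lemma. ∎

## H Proof of Lemma 8 (Concealing the Variance)

Choose a positive integer $q\asymp\ln(eT)$ with $\sum_{i>q}\sigma^{-2i}/i!\le(8T)^{-2}$. For a small constant $c_0$, put

$$w=(C/T)^{1/(d+\nu-\kappa_1)},\qquad\zeta=c_0q^{-5/\nu}.$$

Use the functions (9), with $\ell$ and $r$ obtained by rounding $\zeta w$ and $\zeta w^{d/(2s-1)}$ down to dyadic numbers. For small $c_0$, we have $\ell\le r\le1/32$, $K\ge16$ and $q^2\ell^\nu\le1$. Moreover, $\Delta\asymp w^\nu/q^5$, as required. Set $n=8T/K\le T$.

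**Matching moments.** Let $v_0,\dots,v_q\in[-b,0]$ maximize the absolute Vandermonde determinant. Their Lagrange polynomials satisfy $|\lambda_i|\le1$ on $[-b,0]$. Markov's polynomial inequality then gives $|\lambda_i^{(k)}|\le(2q^2/b)^k$ there, for all $k$. Taylor expansion at $0$ extends the bound on the second derivative:

$$\sup_{[-b,2\Delta]}|\lambda_i''|\le(2q^2/b)^2e^{4q^2\ell^\nu}\lesssim q^4.$$

For $u\in[0,2\Delta]$, let $W$ be as in (10), and put $\beta_i=\lambda_i(0)-\mathbb E\lambda_i(W)$. Since $\mathbb EW=0$, we have $|\beta_i|\le\beta:=c\,q^4a\Delta$ for a constant $c$ that does not depend on $u$ or $c_0$. By Lagrange interpolation, every polynomial $P$ of degree at most $q$ satisfies

$$\mathbb EP(W)+\sum_i\beta_iP(v_i)=P(0).\tag{11}$$

Put $\tau=(q+1)\beta$. Since $ds/(2s-1)=d-\kappa_1$, we have $\tau\lesssim q^5\zeta^{\nu+s}C/T$. Hence $\tau\le C/(64T)$ for small $c_0$. Define

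$$\pi^{\rm ref}=(1-\tau)\delta_0+\beta\sum_i\delta_{v_i},\qquad\pi^u=(1-\tau)\operatorname{Law}(W)+\sum_i\big(\beta+(1-\tau)\beta_i\big)\delta_{v_i}.$$

These measures are nonnegative and supported in $[-1,1]$. By (11), they are probability measures with the same first $q$ moments.

The density of $\mathcal N(v,\sigma^2)$ relative to $\mathcal N(0,\sigma^2)$ is $\sum_i\mathrm{He}_i(y/\sigma)(v/\sigma)^i/i!$. The Hermite polynomials $\mathrm{He}_i$ are orthogonal under the standard Gaussian, with squared norms $i!$. Cauchy–Schwarz therefore gives

$$\mathrm{TV}\big(\pi^u*\mathcal N(0,\sigma^2),\ \pi^{\rm ref}*\mathcal N(0,\sigma^2)\big)\le\Big(\sum_{i>q}\frac{\sigma^{-2i}}{i!}\Big)^{1/2}\le\frac1{8T}\le\frac1{8n}.$$

**Realizing the measures.** Every $v_i$ is a value of $f_j$ on $[\frac12,1]^d$, and can be reached at cost at most $1$. Under $f_j$, the rule gives $f_j(\tilde x)$ the law $\pi^{f_j(x)}$ when $x\in U_j$. It gives the law $\pi^{\rm ref}$ on the other sets among $U_1,\dots,U_K$, and moves no other point.

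The reference is $\pi^{\rm ref}*\mathcal N(0,\sigma^2)$ on $U_1\cup\dots\cup U_K$, and $\mathcal N(f_0(x),\sigma^2)$ elsewhere.

Outside $U_j$, the expected displacement is at most $\tau$, which gives (H2). On $U_j$, it is at most $2\tau+4r\Delta/a$. Here $2\tau\le C/(32n)$, and

$$n\,r\Delta/a\asymp T\ell^{d+\nu}r^{1-s}\asymp\zeta^{1+d/2}\,Tw^{d+\nu-\kappa_1}=\zeta^{1+d/2}C.$$

For small $c_0$, this gives (H3). ∎

## I Proofs of Theorems 9 and 10 (Lower Bound and Trade-Off)

**Theorem 10, part 2.** We prove it for every $w\in(0,1]$. In the scheme of Lemma 7, $N\Delta\le\mathcal R(0)$. If the hypothesis of Lemma 6 holds, then $\mathcal R(C)\ge T\Delta/4$. If it fails, then either $\mathcal R(0)>Kn\Delta/8\gtrsim G_0(w)$, or $\mathcal R(C)\ge\mathcal R(0)>T\Delta/16$.

**Theorem 9.** Let $w'$ be (1) with $\kappa_0$ in place of $\kappa$. Then $G_0(w')\ge T(w')^\nu$, so the preceding paragraph gives $\mathcal R(C)\gtrsim T(w')^\nu$. This suffices when $\kappa=\kappa_0$ or $C=0$. If $d\ge3$, then $s>2$ and $\kappa_1>1$, so $\kappa=\kappa_0$.

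In general, $w_*=\max\{w',(C/T)^{1/(d+\nu-\kappa_1)}\}$. The scheme of Lemma 8 meets the hypothesis of Lemma 6 because $N\le T$, and it supplies the remaining term.

**Theorem 10, part 1.** We work on the concentration event of Appendix D, whose complement contributes $O(1)$ to the expected regret. Before a restart, each node has at most one block. Omitting the third entry of (2) removes the term $Cw^{\kappa_1}$ from the first bound in (8). By (7), the phases with $w_h\ge w$ therefore cost $O(\Lambda^3G_0(w))$ in total. They maintain (5) in both settings.

Without corruption, Lemma 4(2) excludes any rejection. The phases with $w_h<w$ then use the correct budget, zero. The argument of Appendix E with $C=0$ bounds their regret by $O(\Lambda^2T^{\frac{\nu+d}{2\nu+d}})$.

With corruption, note that $G_0(w)\le G(w_*)\le3Tw^\nu$. Queries in later phases before a restart stay inside a set $M_h$ that satisfies (5) and has $w_h<2w$. They cost $O(Tw^\nu)$ in total. After a restart, the proof of Theorem 5 bounds the remaining regret by $O(\Lambda^2Tw_*^\nu)$. ∎

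## J Proof of Theorem 11 (Sub-Gaussian Noise)

**Lower bound.** Gaussian noise and Theorem 9 with $C=0$ give the first term.

For the second, use (9) with $2b\le\sigma$, and let $\tilde y_t\in\{-\sigma,\sigma\}$ have mean $f(\tilde x_t)$. This noise is $\sigma$-sub-Gaussian by Hoeffding's lemma. The observation law now depends only on the mean, so Scheme 4 reproduces the reference exactly.

With $r=1/32$, we can take $n\asymp C/\Delta$, giving $Kn\Delta\asymp Cw^{-d}$. The first paragraph of Appendix I yields $\mathcal R(C)\gtrsim\min\{Cw^{-d},Tw^\nu\}$. Choose $w=(C/T)^{1/(\nu+d)}$.

**Upper bound.** Run Algorithm 1 with blocks of length $\lceil c_2\Lambda/\varepsilon_h^2+LC/\varepsilon_h\rceil$, and accept every block. With probability at least $1-\delta$, each block has $|\bar z|\le\varepsilon_h$ and $|\bar e|\le\varepsilon_h$, so (5) holds.

Phase $h$ then has regret $\lesssim w_h^{-d}(\Lambda w_h^{-\nu}+C)$. Sum as in Appendix E, down to the scale $\max\{T^{-1/(2\nu+d)},(C/T)^{1/(\nu+d)}\}$. ∎

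## K Adversaries That See Only the Sampling Distribution

Suppose, as in [1], that the adversary sees only the distribution $\Phi_t$ of $x_t$. It chooses a map $\psi_t:D\to D$, pays $\sup_x\|\psi_t(x)-x\|$, and sets $\tilde x_t=\psi_t(x_t)$. We claim that if every $\Phi_t$ has at most $\mu$ support points, Theorem 9 holds with its bound divided by $\mu^{2\nu}$.

In Appendix F, apply the displacement rule to each support point, and fix all other points. Let $N_j$ count the rounds whose support meets $U_j$, so that $\sum_jN_j\le\mu T$. The adversary stops at the first round that would make $N_j$ exceed $n'$. The cost of a round is at most the sum of the displacements over the support. The same proof therefore gives regret at least $T\Delta/4$ from any scheme for budget $C/\mu$ with $K\ge16\mu$ and $Kn\ge8\mu T$.

Start from the scheme that attains the largest term of (1), for which $Kn\gtrsim T$. Scheme 3 is not needed when $d=1$, since then $\kappa_1<1$. In all remaining cases, shrink $\ell$ and $r$ by a dyadic factor $\rho$. The formulas of Appendices G and H show that, up to constants:

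- $K$ and the admissible value of $Kn$ grow by at least $1/\rho$;
- $\tau$ is multiplied by at most $\rho$;
- dividing the budget by $\mu$ reduces the admissible $n$ by at most a factor $\mu$.

Taking $\rho\asymp\mu^{-2}$ with a small enough constant, and $n=8\mu T/K$, meets all the requirements. This multiplies $\Delta$ by $\rho^\nu$, which proves the claim. ∎
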